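# Dependence in Idiosyncratic Volatility: Optimal Rates in a Large Cross-section

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how precisely the dependence among the idiosyncratic volatilities of a large panel can be measured from high frequency data on a fixed time span. With $n$ returns per asset, the covariation of two idiosyncratic volatilities is estimated with an error of order $n^{-1/4}$. Averaging the existing estimators over pairs leaves this order unchanged when volatilities co-move. We show that, with $N$ assets whose idiosyncratic returns are weakly correlated, the minimax error for panel-wide measures of dependence is of order $\max\{(nN)^{-1/4},n^{-1/2}\}$. Additional assets thus substitute one-for-one for a higher sampling frequency, until the rate for directly observed volatilities is reached. The result requires no factor structure or sparsity in the volatilities, and it allows stochastic betas, leverage effects and any relative size of $N$ and $n$. We provide uniformly valid confidence intervals and treat latent volatility factors. We also show that the choice of summary matters: the pooled correlation is estimable at the new rate, whereas no estimator of the mean pairwise correlation improves uniformly on $n^{-1/4}$, however large the panel.

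## 1. Introduction

A Return Factor Model (R-FM) splits the return on each stock into a systematic and an idiosyncratic part. The idiosyncratic parts of different stocks are nearly uncorrelated, yet their volatilities, the Idiosyncratic Volatilities (IdioVols), rise and fall together.

The strength of this co-movement determines how much IdioVol risk survives diversification, and Herskovic, Kelly, Lustig and Van Nieuwerburgh (2016) find that the common part is priced. Kalnina and Tewou (2024), henceforth KT, show how to measure it from $n$ high frequency returns. For a fixed number of stocks, they estimate the quadratic covariations of IdioVols with errors of order $n^{-1/4}$. Their central empirical findings, however, concern the panel as a whole. Across 104 stocks, the IdioVol correlations average 0.35, while the absolute idiosyncratic return correlations average 0.045.

One might hope that an average over thousands of pairs is much more accurate than a single pair. But in Theorem 1 of KT, the term $\Sigma^{(2)}$ of the asymptotic covariance is positive even for disjoint pairs when IdioVols co-move positively. The dependence being measured prevents the errors from averaging out.

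This paper shows that a different estimator removes this obstacle. Let $M\le N$ be the effective number of independent idiosyncratic *returns* among the $N$ stocks (Assumption 2); $M=N$ when these returns are weakly correlated. We prove that the minimax error for panel-wide measures of IdioVol dependence is of exact order

$$\epsilon=\max\{(nM)^{-1/4},\,n^{-1/2}\}. \tag{1}$$

In terms of rates, a hundred stocks sampled every five minutes are as informative as one pair sampled every three seconds without microstructure noise. The covariation matrix of the IdioVols may have any spectrum, and its eigenvectors may move randomly over time.

The estimator assigns a different window length to different directions in the cross-section. Directions in which IdioVols move strongly get short windows. These directions are learned from the span of recent IdioVol changes, and the key step (Lemma B3) shows that this works without any eigenvalue gap.

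We add three further results. The first gives confidence intervals with length of order $\epsilon$. The second measures the dependence that remains after removing latent IdioVol factors, a setting that KT leave outside their scope. The third shows that the mean of the pairwise correlations, the summary KT report, has a minimax error of order at least $n^{-1/4}$ for every $N$. To benefit uniformly from the cross-section, one should average first and normalize afterwards.

Our results relate to the literature on the volatility of volatility. For one asset, Hoffmann (2002) gives a lower bound of order $n^{-1/4}$, Vetter (2015) attains it nonparametrically, and Liu (2026) finds the minimax rates under infinite-variation price jumps. Kong (2018) estimates the levels of IdioVols in large panels. Barigozzi and Hallin (2016) and Ding, Engle, Li and Zheng (2025) study volatility factors over long spans. Connor, Korajczyk and Linton (2006) and Garcia, Mantilla-García and Martellini (2014) measure the average IdioVol by the cross-sectional dispersion of returns.

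The closest precursors of (1) concern prices observed with additive noise. Gloter and Jacod (2001) obtain the rate (1) for a scalar parametric diffusion with noise variance $1/M$. This suggests the answer for the quadratic variation of the average IdioVol, but not for measures that involve all directions, such as the denominator of a correlation. Bibinger, Hautsch, Malec and Reiss (2014) show that, in fixed dimension $d$, correlation can reduce the efficient asymptotic variance by a factor $\sqrt d$. Their estimator relies on a consistent pilot for the whole spot covariance matrix. We let the dimension be arbitrary and use no such pilot.

Our construction also borrows from numerical analysis. Splitting a trace along a randomly generated subspace is the idea of Meyer, Musco, Musco and Woodruff (2021). Telescoping over resolutions is as in Giles (2008). The decrement argument in Lemma B3 resembles the analysis of adaptive sampling in Deshpande, Rademacher, Vempala and Wang (2006).

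Section 2 sets out the model, Section 3 defines the estimators, and Section 4 states their properties. All proofs are in the Appendix.

## 2. Model and Quantities of Interest

We observe the log prices of $N\ge2$ stocks $S_j$ and of $d_F$ factors $F$ at times $0,1/n,\dots,1$, where $n\ge 64$. The number $d_F$ is fixed. All processes are adapted to a filtration $(\mathcal F_t)$ and driven by an $(\mathcal F_t)$-Brownian motion $W$ of arbitrary finite dimension. We write $|\cdot|$ for the Euclidean (Frobenius) norm of an array, $\|\cdot\|$ for the spectral norm, and $\circ$ for the entrywise product.

**Definition (R-FM).** *For $j=1,\dots,N$, with row vectors $\beta_j$ and $a_j$,*

$$dS_{j,t}=\beta_{j,t}\,dF_t+dZ_{j,t},\qquad dF_t=b^F_t dt+a^F_t dW_t,\qquad dZ_{j,t}=b_{j,t}dt+a_{j,t}dW_t,$$

*and $a_{j,t}(a^F_t)^\top=0$.*

Let $C^F=a^F(a^F)^\top$, and let $C=aa^\top$ be the spot covariance matrix of $Z$. The IdioVol of stock $j$ is $V_j=C_{jj}$. We write

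$$dV_t=b^V_tdt+\sigma_tdW_t,\qquad \Sigma_t=\sigma_t\sigma_t^\top,\qquad Q=[V,V]_1=\int_0^1\Sigma_t\,dt .$$

KT estimate individual entries of $Q$. We study the panel-wide measures

$$\operatorname{tr}(AQ),\qquad A\text{ nonrandom and symmetric},\quad \|A\|\le 1/N. \tag{2}$$

The leading examples are the average variation and the average covariation,

$$\overline{Var}=\frac1N\sum_jQ_{jj},\qquad \overline{Cov}=\frac{1}{N(N-1)}\sum_{j\ne j'}Q_{jj'}.$$

Another example is the quadratic variation of the common IdioVol factor $N^{-1}\sum_jV_j$. Up to a constant factor, (2) also covers averages with bounded weights, and averages within or between sectors that contain a fixed fraction of the stocks.

There are two natural scale-free summaries, the *pooled correlation* and the *mean correlation*:

$$\varrho=\frac{\overline{Cov}}{\overline{Var}},\qquad \bar\rho=\frac1{N(N-1)}\sum_{j\neq j'}\frac{Q_{jj'}}{\sqrt{Q_{jj}Q_{j'j'}}}.$$

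They coincide when all $Q_{jj}$ are equal.

Our main theorem imposes no structure on $\Sigma_t$. In one application we use a version of the Idiosyncratic Volatility Factor Model (IdioVol-FM) of KT in which the researcher does not specify the factors.

**Definition (Latent IdioVol-FM).** *For an unknown nonrandom $N\times q$ matrix $\Gamma$ and an unobserved $q$-dimensional Itô process $\Pi$,*

$$dV_t=\Gamma\,d\Pi_t+dV^{resid}_t,\qquad [V^{resid},\Pi]=0 .$$

Then $\Sigma_t=\Lambda_t+\Sigma^{resid}_t$, where $\Lambda_t$ is the spot covariance matrix of $\Gamma\Pi$. Let $Q^\perp$ be the matrix $Q$ with its $q$ leading principal components removed. The quantities $\operatorname{tr}(AQ^\perp)$ measure the remaining variation and dependence, and $1-\operatorname{tr}Q^\perp/\operatorname{tr}Q$ is the share explained by these components.

## 3. Estimation

### 3.1 Estimation of a General Functional

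A heuristic calculation motivates the construction. Suppose $M=N$, and estimate $\overline{Var}$ stock by stock with windows of length $h$. The variance is then of order

$$h\,|\Sigma|^2/N^2+1/(Nn^2h^3).$$

The first term comes from sampling the IdioVols coarsely, and the second from measurement error. With a strong common factor, $|\Sigma|$ is of order $N$, and the best $h$ gives an error of order $n^{-1/4}N^{-1/8}$, which is larger than (1). However, the first term is concentrated in a few directions, while the second is spread over all of them. We therefore use short windows only in low-dimensional subspaces.

**Blocks and residual returns.** Put

$$L_n=\lfloor\log_4n\rfloor,\qquad L=\lfloor\log_4(M\wedge n)\rfloor,\qquad \delta=2^{L_n+2}/n,$$

so that $2n^{-1/2}<\delta\le4n^{-1/2}$. Let $t_i=i\delta$. Block $i$ is the interval $(t_i,t_{i+1}]$, for $0\le i\le I=\lfloor1/\delta\rfloor-1$.

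For $i\geq1$, let $\widehat C^{S_jF}$ and $\widehat C^{F}$ be the realized covariances over block $i-1$, divided by $\delta$, and set

$$\widehat\beta_{j,i}=\widehat C^{S_jF}\big(\widehat C^F+n^{-1}\mathrm{Id}\big)^{-1}.$$

For each sampling interval $u$ in block $i$, let $y_u\in\mathbb R^N$ have entries $n(\Delta_uS_j-\widehat\beta_{j,i}\Delta_uF)^2$, where $\Delta_u$ denotes the increment over that interval.

**Estimators at one resolution.** For each level $\ell=0,\dots,L$, let $k_\ell=2^{L_n-L+\ell}$. Cut block $i$ into windows of $4k_\ell$ returns, which have length $h_\ell=2^{\ell-L}\delta$. In a window with returns numbered $1,\dots,4k$, form the odd and even contrasts

$$x=\frac1k\sum_{v=1}^k\big(y_{2k+2v-1}-y_{2v-1}\big),\qquad x'=\frac1k\sum_{v=1}^k\big(y_{2k+2v}-y_{2v}\big).$$

Define

$$\widehat Q_{i,\ell}=c_{k_\ell}\sum_{\text{windows in block }i}\frac{xx'^\top+x'x^\top}{2},\qquad c_k=\frac{12k^2}{4k^2-1}.$$

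The two contrasts use disjoint returns, which replaces the additive bias correction of KT. The constant $c_k$ corrects the smoothing bias.

**Combining resolutions.** At level $L$, block $i$ is a single window; call its odd contrast $x_i$. For each $\ell\le L$, group the blocks $1,\dots,I$ into consecutive *epochs* of $3^\ell$ blocks, the last of which may be incomplete.

Let $R_{i,\ell}$ be the orthogonal projection on the orthogonal complement of

$$\operatorname{span}\{x_{i'}:\ i'<i,\ i'\text{ in the same level-}\ell\text{ epoch as }i\},$$

and set $R_{i,L+1}=0$. Then $R_{i,0}=\mathrm{Id}$, and the ranges of the $R_{i,\ell}$ decrease in $\ell$. Our estimator is

$$\widehat Q=\sum_{i=1}^I\widehat Q_i,\qquad \widehat Q_i=\sum_{\ell=0}^{L}\Big(R_{i,\ell}\widehat Q_{i,\ell}R_{i,\ell}-R_{i,\ell+1}\widehat Q_{i,\ell}R_{i,\ell+1}\Big). \tag{3}$$

We estimate every measure in (2) by $\operatorname{tr}(A\widehat Q)$, and $\varrho$ by the corresponding ratio $\widehat\varrho$. The only tuning input is $M$.

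### 3.2 Estimation in the Latent IdioVol-FM

For $i\ge3$, let $\widehat P_i$ be the projection on the $q$ leading eigenvectors of $\sum_{i'=1}^{i-2}\widehat Q_{i',L}$. For $i=1,2$, take any fixed projection of rank $q$. With $\widehat P_i^\perp=\mathrm{Id}-\widehat P_i$, we estimate $\operatorname{tr}(AQ^\perp)$ by

$$\widehat\theta^\perp(A)=\sum_{i=1}^I\operatorname{tr}\big(\widehat P_i^\perp A\widehat P_i^\perp\,\widehat Q_i\big).$$

## 4. Asymptotic Properties

We first list the assumptions. We then give the upper bound, the lower bounds and the confidence intervals.

### 4.1 Assumptions

Fix constants $(K_p)_{p\ge1}$. Let $\mathcal I_0$ be the class of progressively measurable array-valued processes $X$ with $\sup_t(E|X_t|^p)^{1/p}\le K_p$ for all $p$. Recursively, let $\mathcal I_{r+1}$ consist of those $X\in\mathcal I_0$ for which $dX=b^Xdt+\sigma^XdW$ with $b^X,\sigma^X\in\mathcal I_r$.

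**Assumption 1.** *For every $j$, we have $a_j,\beta_j,a^F\in\mathcal I_3$ and $b_j,b^F\in\mathcal I_1$. Moreover, $(C^F)^{-1}\in\mathcal I_0$.*

Assumption 1 concerns one stock at a time. It leaves the dependence among IdioVols, betas and returns unrestricted. Compared with KT, it excludes jumps, requires one more layer of Itô smoothness, and replaces localization by moment bounds that are uniform across stocks.

**Assumption 2.** *For a given $M\in[1,N]$, the process $(M/N)\,\|C_t\circ C_t\|$ belongs to $\mathcal I_0$.*

Assumption 2 concerns the covariances of idiosyncratic returns, not the covariations of IdioVols. It holds with $M=N$ if $\max_j\sum_{j'}C_{jj',t}^2$ is bounded. It also allows a misspecified R-FM. Adding an omitted return factor with bounded variance and loadings $\lambda_j$ only reduces $M$ to the order $N/(1+\sum_j\lambda_j^4)$. If the assumption holds for some $M$, it holds for all smaller values.

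Let $\mathcal P(N,M)$ be the class of models satisfying both assumptions. Constants denoted by $K$ and $c$ never depend on $n$, $N$, $M$ or the dimension of $W$.

### 4.2 Rate of Convergence

Write $Q_i=\int_{t_i}^{t_{i+1}}\Sigma_tdt$, and recall $\epsilon$ from (1).

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Let each $A_i$ be a symmetric $\mathcal F_{t_{i-1}}$-measurable matrix with $\|A_i\|\le1/N$. Then*

$$E\Big|\sum_{i=1}^I\operatorname{tr}\big(A_i(\widehat Q_i-Q_i)\big)\Big|\le K\epsilon,$$

*where $K$ depends only on $(K_p)$ and $d_F$. In particular, for every $A$ in (2),*

$$E\big|\operatorname{tr}(A\widehat Q)-\operatorname{tr}(AQ)\big|\le K\epsilon .$$

The random weights allow one, for example, to standardize the stocks by bounded scale factors estimated from earlier data. They also give part (b) of the next result, where $\lambda_q$ denotes the $q$-th largest eigenvalue.

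**Corollary 2.** *Suppose Assumptions 1 and 2 hold.*

*(a) If $n\to\infty$ and $1/\overline{Var}=O_p(1)$, then $\widehat\varrho-\varrho=O_p(\epsilon)$.*

*(b) Suppose the Latent IdioVol-FM holds with $q$ fixed and known. Suppose also that $N/\lambda_q(\Lambda_t)$ and $\|\Sigma_t^{resid}\|/(\omega N)$ belong to $\mathcal I_0$, for some $\omega\in(0,1]$. Then, for every $A$ in (2),*

$$E\big|\widehat\theta^\perp(A)-\operatorname{tr}(AQ^\perp)\big|\le K\big(\epsilon+n^{-1/2}\log n+\omega^2\big).$$

In the usual approximate factor model, $\omega=1/N$. With $M=N$, the bound in (b) is then of order $(nN)^{-1/4}$ for $n^{1/7}\le N\le n/\log^4n$.

### 4.3 Lower Bounds

In this subsection, the constants $K_p$ are assumed to exceed a universal constant. Infima are over all estimators $T$.

**Theorem 3.** *Let $\vartheta$ be $\overline{Var}$, $\overline{Cov}$ or $\varrho$. There is $c>0$ such that, for all $n$, $N$ and $M$,*

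$$\inf_T\sup_{\mathcal P(N,M)}P\big(|T-\vartheta|\ge c\,\epsilon\big)\ge 1/4 .$$

Theorems 1 and 3 identify the minimax rate with no logarithmic gap. The mean correlation behaves differently.

**Theorem 4.** *There is $c>0$ such that, for all $n$ and $N$,*

$$\inf_T\sup_{\mathcal P(N,N)}P\big(|T-\bar\rho|\ge c\,n^{-1/4}\big)\ge c .$$

*The bound holds already over models with uncorrelated idiosyncratic returns and all $Q_{jj}>0$.*

The cause is a selection effect. The mean correlation weights each stock by $Q_{jj}^{-1/2}$, which is known only up to $n^{-1/4}$. A stock's later exposure to common IdioVol shocks can depend on the unobservable part of its earlier IdioVol variation, and then these errors do not cancel. Theorem 4 does not exclude faster rates in models that rule out such dependence.

### 4.4 Confidence Intervals and Tests

Since $\Sigma_t$ is unrestricted, the normalized conditional variance of the estimator need not converge. We therefore use a self-normalized bound of the type studied by de la Peña, Klass and Lai (2004). The variance is estimated from differences between adjacent blocks, in the spirit of Mykland and Zhang (2017). Fix $\alpha\in(0,1)$ and $c_0>0$, and put

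$$\widehat{\mathcal V}=\frac12\sum_{i=1}^{I-1}\big[\operatorname{tr}\big(A(\widehat Q_{i+1}-\widehat Q_i)\big)\big]^2,\qquad \mathcal V_0=c_0\epsilon^2,\qquad \widehat w^2=(\widehat{\mathcal V}+\mathcal V_0)\log\frac{\widehat{\mathcal V}+\mathcal V_0}{\alpha^2\,\mathcal V_0}.$$

**Theorem 5.** *Let $n\to\infty$ with $M\le n^{1-\varpi}$ for some $\varpi>0$. Along any sequence of models in $\mathcal P(N,M)$ and matrices $A$ in (2), we have $\widehat w=O_p(\epsilon)$ and*

$$\liminf P\big(|\operatorname{tr}(A\widehat Q)-\operatorname{tr}(AQ)|\le\widehat w\big)\ge1-\alpha .$$

The interval is conservative. For $\alpha=0.05$ and $2\le\widehat{\mathcal V}/\mathcal V_0\le100$, its half-width is at most $3.3\,\widehat{\mathcal V}^{1/2}$. It gives a test of $\overline{Cov}=0$ whose power tends to one when $|\overline{Cov}|/\epsilon\to\infty$ in probability. Intervals for $\overline{Cov}$ and $\overline{Var}$, each with $\alpha/2$ in place of $\alpha$, combine into one for $\varrho$.

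## 5. Conclusion

The $n^{-1/4}$ limit for volatility of volatility does not apply to the overall dependence in a large panel of IdioVols. The optimal error is $(nM)^{-1/4}$ until it reaches $n^{-1/2}$, and one estimator attains it whatever the dependence among the IdioVols. The gain extends to the pooled correlation and to the share of latent factors, but not uniformly to the mean correlation.

Our results concern rates and coverage. We have not treated jumps, microstructure noise, efficient constants, finite-sample performance or a data-driven choice of $M$.

# Appendix

Section A fixes notation and Section B states four lemmas. Sections C–E prove the results of the main text, and Section F proves the lemmas.

## A. Notation for Proofs

Except in the lower bounds, we replace $M$ by $M\wedge n$. This changes neither the estimator nor $\epsilon$. Then

$$\epsilon^2=(nM)^{-1/2},\qquad h_\ell\asymp2^\ell\epsilon^2,\qquad k_\ell\asymp2^\ell(n/M)^{1/2},\qquad 4/n\le h_\ell\le\delta\le4\epsilon .$$

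We write $E_s=E(\cdot\mid\mathcal F_s)$. The notation $X=\mathcal O(r)$ means that, for every $p$, the $L^p$ norm of $|X|$ is at most a constant times $r$. The constant depends on $p$ but is uniform in all indices and over the class of models. For a vector or matrix whose $N$ rows correspond to stocks, $X=\mathcal O(r)$ means that this holds for each row.

We use the following facts repeatedly.

* By Itô's formula, each $\mathcal I_r$ is closed under bounded bilinear maps, after a dimension-free change of constants. Hence $V_j,C^F\in\mathcal I_3$ and $\sigma_j\in\mathcal I_2$.
* If $X\in\mathcal I_1$ and $s\le t$, then $X_t-X_s=\mathcal O((t-s)^{1/2})$ and $E_s(X_t-X_s)=\mathcal O(t-s)$.
* By Burkholder's inequality, a sum of $k$ martingale differences of order $\mathcal O(r)$ is $\mathcal O(k^{1/2}r)$, in any dimension.
* On polynomials of degree at most four in Gaussian variables, all $L^p$ norms with $1\le p<\infty$ are equivalent, with constants free of the dimension (Janson, 1997, Chapter 5). We refer to this as hypercontractivity.

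Let $D$ be symmetric with $\|D\|\le2/N$. If $Y=\mathcal O(r)$ and $Y'=\mathcal O(r')$ have $N$ rows, the Cauchy–Schwarz inequality gives

$$\operatorname{tr}(Y^\top DY')=\mathcal O(rr'). \tag{A.1}$$

If $D$ is also $\mathcal F_s$-measurable, expanding $\sigma_t=\sigma_s+(\sigma_t-\sigma_s)$ gives

$$\operatorname{tr}\big(D(\Sigma_t-\Sigma_s)\big)=\mathcal O((t-s)^{1/2}),\qquad E_s\operatorname{tr}\big(D(\Sigma_t-\Sigma_s)\big)=\mathcal O(t-s). \tag{A.2}$$

On block $i$, let $\widetilde Z_j=S_j-\widehat\beta_{j,i}F$. Define $\tilde b,\tilde a,\widetilde C,\widetilde V,\tilde\sigma,\widetilde\Sigma$ from $\widetilde Z$ as $b,a,C,V,\sigma,\Sigma$ were defined from $Z$. Finally, put

$$D_{i,\ell}=R_{i,\ell}A_iR_{i,\ell}-R_{i,\ell+1}A_iR_{i,\ell+1},\qquad \Theta_{i,\ell}=N^{-2}|R_{i,\ell}\Sigma_{t_i}R_{i,\ell}|^2 .$$

The matrices $D_{i,\ell}$ are $\mathcal F_{t_i}$-measurable and sum over $\ell$ to $A_i$. They satisfy

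$$\|D_{i,\ell}\|\le2/N,\qquad D_{i,\ell}=R_{i,\ell}D_{i,\ell}R_{i,\ell},\qquad \operatorname{rank}D_{i,\ell}\le2\cdot3^{\ell+1}\ \text{ for }\ell<L. \tag{A.3}$$

The rank bound holds because $R_{i,\ell}-R_{i,\ell+1}$ has rank at most $3^{\ell+1}$.

## B. Auxiliary Lemmas

Lemmas B1–B3 hold under the assumptions of Theorem 1. The first controls the effect of estimating the betas.

**Lemma B1.** *On block $i\ge1$:*

*(i) $\tilde a_j\in\mathcal I_3$ and $\tilde b_j\in\mathcal I_1$, with enlarged constants. Both $\tilde a_t-a_t$ and $\tilde\sigma_t-\sigma_t$ are $\mathcal O(\delta^{1/2})$.*

*(ii) $\|\widetilde C_t\circ\widetilde C_t\|=\mathcal O(N/M)$.*

*(iii) $E_{t_{i-1}}\operatorname{tr}\big(A_i(\widetilde\Sigma_t-\Sigma_t)\big)=\mathcal O(\delta)$.*

In particular, (A.2) holds for $\widetilde\Sigma$ within a block. The next lemma treats a single window. Let $\pi_\ell=(3/4)^{\ell/2}$ for $\ell<L$, and $\pi_L=1$.

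**Lemma B2.** *Let $(s,s+h]$ be a level-$\ell$ window in block $i$, with $h=h_\ell$, and let $\zeta=c_{k_\ell}x^\top D_{i,\ell}\,x'$. Then $\zeta=\mathcal O(h)$, and*

$$E_s\zeta=h\operatorname{tr}(D_{i,\ell}\widetilde\Sigma_s)+\mathcal O\big(h^2+h^{1/2}/n\big), \tag{B.1}$$

$$E_s(\zeta-E_s\zeta)^2\le Kh^2\Theta_{i,\ell}+\mathcal O\Big(h^2\delta+\frac1{nM}+\frac{\pi_\ell^2h}{n}\Big). \tag{B.2}$$

The third lemma shows that the projections capture the large directions of $\Sigma_t$, whatever its spectrum.

**Lemma B3.** *For $0\le\ell\le L$,*

$$E\Big(\delta\sum_{i=1}^I\Theta_{i,\ell}\Big)^{1/2}\le K(3^{-\ell}+\delta)^{1/2}.$$

For the lower bounds, fix a smooth function $\phi:\mathbb R\to[1/2,4]$ with bounded derivatives, such that $\phi'>0$ and $\phi(x)=2+x$ on $[-1,1]$.

**Lemma B4.** *Let $U_t=\int_0^t\psi\,dB$, where $B$ is a Brownian motion and $\psi$ is nonrandom with $|\psi|\le1$. Let $U'_1,\dots,U'_d$ be continuous processes independent of $B$. Given these processes, let the returns $\Delta_uZ_j$, for $u\le n$ and $j\le d$, be independent centered normal variables with variances*

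$$\int_{(u-1)/n}^{u/n}\phi(\tau U_t+U'_{j,t})\,dt .$$

*Let $P_\tau$ be the joint law of $\tau U_1$ and the returns. Then, for $0<\gamma\le1$, the total variation distance between $P_1$ and $P_{1+\gamma}$ is at most $K\gamma(nd)^{1/4}$.*

## C. Proofs of Theorem 1 and Corollary 2

**Proof of Theorem 1.** By (3), $\operatorname{tr}(A_i\widehat Q_i)$ is the sum of the variables $\zeta$ over all levels and windows in block $i$. Let $\xi_{i,\ell}$ be the sum of $\zeta-E_s\zeta$ over the level-$\ell$ windows. Put $\xi_i=\sum_\ell\xi_{i,\ell}$, and define $r_i$ by

$$\operatorname{tr}\big(A_i(\widehat Q_i-Q_i)\big)=\xi_i+r_i. \tag{C.1}$$

Both $\xi_i$ and $r_i$ are $\mathcal F_{t_{i+1}}$-measurable. Moreover,

$$E_{t_i}\xi_i=0,\qquad \xi_i=\sum_\ell\mathcal O\big((\delta h_\ell)^{1/2}\big)=\mathcal O(\delta). \tag{C.2}$$

*The remainder.* Since $\sum_\ell D_{i,\ell}=A_i$,

$$r_i=\sum_\ell\sum_{\text{windows}}\Big(E_s\zeta-\int_s^{s+h_\ell}\operatorname{tr}(D_{i,\ell}\widetilde\Sigma_t)dt\Big)+\int_{t_i}^{t_{i+1}}\operatorname{tr}\big(A_i(\widetilde\Sigma_t-\Sigma_t)\big)dt .$$

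By (B.1) and (A.2), each bracket is $\mathcal O(h_\ell^{3/2})$ and has conditional mean $\mathcal O(h_\ell^2+h_\ell^{1/2}/n)$. There are $\delta/h_\ell$ windows at level $\ell$. Because the $h_\ell$ are geometric,

$$\sum_\ell h_\ell^{1/2}\le K\delta^{1/2},\qquad \sum_\ell\big(h_\ell+n^{-1}h_\ell^{-1/2}\big)\le K\delta .$$

Using Lemma B1(i) and (iii) for the last integral, we obtain $r_i=\mathcal O(\delta^{3/2})$ and $E_{t_{i-1}}r_i=\mathcal O(\delta^2)$. The variables $r_i-E_{t_{i-1}}r_i$ are martingale differences along even $i$ and along odd $i$. Hence

$$r_i=\mathcal O(\delta^{3/2}),\qquad \sum_ir_i=\mathcal O(\delta). \tag{C.3}$$

*The martingale.* Summing (B.2) over all windows at level $\ell$ gives

$$\sum_iE_{t_i}\xi_{i,\ell}^2\le Kh_\ell\,\delta\sum_i\Theta_{i,\ell}+\mathcal O\Big(h_\ell\delta+\frac1{nMh_\ell}+\frac{\pi_\ell^2}{n}\Big).$$

By Minkowski's inequality, Lemma B3 and $h_\ell\asymp2^\ell\epsilon^2$,

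$$E\Big(\sum_iE_{t_i}\xi_i^2\Big)^{1/2}\le K\sum_{\ell=0}^L\Big[(2/3)^{\ell/2}\epsilon+(h_\ell\delta)^{1/2}+2^{-\ell/2}\epsilon+\pi_\ell n^{-1/2}\Big]\le K\epsilon. \tag{C.4}$$

The Burkholder–Gundy inequality bounds $E|\sum_i\xi_i|$ by a universal constant times the left side of (C.4). With (C.1) and (C.3), this proves the first claim.

The blocks $1,\dots,I$ leave out a set of times of length at most $2\delta$. This set contributes $\mathcal O(\delta)$ to $\operatorname{tr}(AQ)$, so the second claim follows. ∎

**Proof of Corollary 2.** Part (a) follows from Theorem 1 and $|\varrho|\le1$.

For (b), let $P$ be the projection on the column space of $\Gamma$. For a projection $P'$ of rank $q$, put $f_t(P')=\operatorname{tr}(P'^\perp AP'^\perp\Sigma_t)$. We have $\Lambda_t=P\Lambda_tP$ and $\|P'^\perp P\|\le|P'-P|$, and $P'-P$ has rank at most $2q$. Therefore

$$|f_t(P')-f_t(P)|\le|P'-P|^2\,\frac{\operatorname{tr}\Lambda_t}{N}+K|P'-P|\,\frac{\|\Sigma_t^{resid}\|}{N}. \tag{C.5}$$

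We use the Davis–Kahan bound of Yu, Wang and Samworth (2015, Theorem 2). If $\Lambda\succeq0$ has the same range as $P$, and $P'$ is the projection on the $q$ leading eigenvectors of a symmetric matrix $\Lambda'$, then

$$|P'-P|\le K\|\Lambda'-\Lambda\|/\lambda_q(\Lambda).$$

For $\Lambda=\int_s^t\Lambda_vdv$, we have $\lambda_q(\Lambda)\ge\int_s^t\lambda_q(\Lambda_v)dv$. Jensen's inequality then gives $N(t-s)/\lambda_q(\Lambda)=\mathcal O(1)$. In particular, the leading eigenprojection $P_Q$ of $Q$ satisfies $|P_Q-P|=\mathcal O(\omega)$.

Each entry of $\widehat Q_{i,L}$ involves at most two stocks, and its window does not depend on $M$. Apply Lemmas B1 and B2 to a panel of two stocks with $M=1$. They show that each entry of $\widehat Q_{i,L}-Q_i$ is $\mathcal O(\delta)$, with $\mathcal F_{t_i}$-conditional mean $\mathcal O(\delta^{3/2})$. Hence

$$\Big|\sum_{i'=1}^{i-2}(\widehat Q_{i',L}-Q_{i'})\Big|=\mathcal O(Ni^{1/2}\delta),\qquad\text{so that}\qquad |\widehat P_i-P|=\mathcal O(i^{-1/2}+\omega).$$

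By (C.5), $\sum_i\int_{t_i}^{t_{i+1}}f_t(\widehat P_i)dt$ differs from $\operatorname{tr}(AQ^\perp)=\int_0^1f_t(P_Q)dt$ by $\mathcal O(\delta\log n+\omega^2)$. Theorem 1 with $A_i=\widehat P_i^\perp A\widehat P_i^\perp$ completes the proof. ∎

## D. Proofs of Theorems 3 and 4

In both proofs, $F$ is an independent Brownian motion, and $\beta_j=0$ and $b_j=0$. The IdioVols have the form $V_j=\phi(X_j)$.

**Proof of Theorem 3.** Assign signs $\varsigma_j=\pm1$ with $|\sum_j\varsigma_j|\le1$. Split each sign class into groups of at most $\lceil N/M\rceil$ stocks, using $d\le3M$ groups in total. Stocks in the same group have the same $Z_j$, and different groups are driven by independent Brownian motions. With two further independent Brownian motions $B$ and $B'$, let

$$X_j=\kappa(\tau B+\varsigma_jB'),\qquad \tau\in\{1,1+\gamma\},\qquad \gamma=c_1\epsilon .$$

Choose the constant $\kappa\le1$ so that the event $\mathcal E=\{2\kappa\sup|B|+\kappa\sup|B'|\le1\}$ has probability at least 0.99. Both models belong to $\mathcal P(N,M)$, since all coefficients are bounded and $\|C\circ C\|\le32N/M$.

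On $\mathcal E$, we have $Q_{jj'}=\kappa^2(\tau^2+\varsigma_j\varsigma_{j'})$. Let $\bar\varsigma\in[-1,0)$ be the average of $\varsigma_j\varsigma_{j'}$ over $j\ne j'$. On $\mathcal E$, the three targets equal

$$\kappa^2(\tau^2+1),\qquad \kappa^2(\tau^2+\bar\varsigma),\qquad \frac{\tau^2+\bar\varsigma}{\tau^2+1}.$$

Each is nonrandom and differs by at least $c\gamma$ between the two models.

We claim that, for small $c_1$, the two laws of the data are within 0.1 in total variation. If $M\le n$, this follows from Lemma B4.

If $M>n$, let $\bar B_u$ and $\bar B'_u$ be the averages of $B$ and $B'$ over the $u$-th sampling interval. On $\mathcal E$, the conditional variances of the returns are $n^{-1}\phi(\kappa\tau\bar B_u+\kappa\varsigma_j\bar B'_u)$. So each law is within 0.01 of the image of the Gaussian vector $(\tau\bar B_u)_{u\le n}$ under a Markov kernel that does not depend on $\tau$. The Kullback–Leibler divergence between the two Gaussian vectors is at most $Kn\gamma^2=Kc_1^2$. Pinsker's inequality proves the claim.

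Now consider the test that selects the model whose target value on $\mathcal E$ is closer to $T$. It errs with probability at least 0.45 in one of the two models. Removing the complement of $\mathcal E$ leaves probability at least $1/4$. ∎

**Proof of Theorem 4.** Let $\gamma=c_1n^{-1/4}$ and $t_*=\lfloor n/2\rfloor/n$. Let the types $\tau_j$ be i.i.d., $\mathcal F_0$-measurable and uniform on $\{1,1+\gamma\}$. Take nonzero smooth functions $\psi_1$ and $\psi_2$, bounded by one and supported in $[0,1/3]$ and $[2/3,1]$, respectively. Define

$$U_{j,t}=\int_0^t\psi_1dB_j,\qquad U_{0,t}=\int_0^t\psi_2\,dB_0,\qquad X_{j,t}=\tau_jU_{j,t}+w_jU_{0,t}.$$

The Brownian motions $B_0,\dots,B_N$ and those driving the $Z_j$ are independent. The exposures $w_j\in\{0,1\}$ are $\mathcal F_{t_*}$-measurable and are specified below. Any such model belongs to $\mathcal P(N,N)$ and has $Q_{jj}>0$. Scale $\psi_1$ and $\psi_2$ so that each event $\mathcal E_j=\{2\sup|U_j|\le1\}$, $0\le j\le N$, has probability at least 0.99.

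Let $H_j$ consist of $\tau_jU_{j,1}$ and the returns of stock $j$ up to $t_*$. Both are known at time $t_*$. Define the measures

$$\nu_\tau=P(H_j\in\cdot\,,\ \mathcal E_j\mid\tau_j=\tau),\qquad \nu=\nu_1\wedge\nu_{1+\gamma}.$$

By Lemma B4 with $d=1$, the mass of $\nu$ is at least $1/2$ for small $c_1$.

For $\tau^*\in\{1,1+\gamma\}$, define model $\tau^*$ as follows. If $\tau_j=\tau^*$ and $\mathcal E_j$ occurs, set $w_j=1$ with probability $(d\nu/d\nu_{\tau^*})(H_j)$, using an independent $\mathcal F_0$-measurable uniform variable. In all other cases, set $w_j=0$.

In both models, $P(H_j\in\cdot\,,\,w_j=1)=\nu/2$, and $H_j$ has the same marginal law. So the i.i.d. pairs $(H_j,w_j)$ have the same law in both models. After $t_*$, the IdioVols and returns are functions of these pairs and of later Brownian increments. We can therefore couple the two models so that they share all pairs $(H_j,w_j)$, all IdioVol paths after $t_*$, and all the data.

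A stock with $w_j=0$ has zero covariation with every other stock. If $w_j=w_{j'}=1$ and $j\neq j'$, then in model $\tau^*$

$$Q_{jj'}=J_{jj'},\qquad Q_{jj}=(\tau^*)^2\!\int\psi_1^2\,dt+J_{jj},\qquad\text{where}\quad J_{jj'}=\int\psi_2^2\,\phi'(X_j)\phi'(X_{j'})\,dt .$$

The $J_{jj'}$ are common to both models. On $\mathcal E_0$, these stocks have $|X_j|\le2$, so $c\le J_{jj'}\le K$. Each such pair therefore has a correlation that is smaller by at least $c\gamma$ in model $1+\gamma$ than in model 1.

The fraction of pairs with $w_j=w_{j'}=1$ has mean at least $1/16$. It is thus at least $1/32$ with probability at least $1/32$, and it is independent of $\mathcal E_0$. With probability bounded away from zero, the two values of $\bar\rho$ then differ by at least $c\gamma$, while any estimator takes the same value in both models. This proves the theorem. ∎

## E. Proof of Theorem 5

Here $\delta/\epsilon\le Kn^{-\varpi/4}$. By (C.1) and (C.3), the estimation error is $\sum_i\xi_i+o_p(\epsilon)$. By (A.2) and (C.3),

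$$\operatorname{tr}\big(A(\widehat Q_{i+1}-\widehat Q_i)\big)=\xi_{i+1}-\xi_i+\mathcal O(\delta^{3/2}).$$

By (C.4) and Lenglart's inequality, $\sum_i\xi_i^2=O_p(\epsilon^2)$. By (C.2), with probability tending to one, $\max_i|\xi_i|\le\delta_*$, where $\delta_*=n^{\varpi/8}\delta=o(\epsilon)$.

The martingale $\sum_i\xi_i\xi_{i+1}$ has predictable variation at most $\max_i\xi_i^2\sum_iE_{t_i}\xi_i^2=o_p(\epsilon^4)$, so it is $o_p(\epsilon^2)$. Consequently,

$$\widehat{\mathcal V}=\sum_i\xi_i^2+o_p(\epsilon^2),$$

and $\widehat w=O_p(\epsilon)$.

Let $\xi_i^*$ be $\xi_i1\{|\xi_i|\le\delta_*\}$ minus its $\mathcal F_{t_i}$-conditional mean. By (C.2), $\sum_iE|\xi_i-\xi_i^*|$ vanishes faster than any power of $n$. The pair

$$(U_n,H_n)=\Big(\mathcal V_0^{-1/2}\sum_i\xi_i^*,\ \ \mathcal V_0^{-1}\sum_i(\xi_i^*)^2\Big)$$

is tight. Let $(U,H)$ be any subsequential limit in law.

For fixed $\lambda$ and large $n$, the product $\prod_i(1+\lambda\mathcal V_0^{-1/2}\xi_i^*)$ is positive and has mean one. Its logarithm is $\lambda U_n-\lambda^2H_n/2+o_p(1)$. Fatou's lemma gives $E\exp(\lambda U-\lambda^2H/2)\le1$. Integrating over a standard normal $\lambda$,

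$$E\Big[(1+H)^{-1/2}\exp\Big(\frac{U^2}{2(1+H)}\Big)\Big]\le1 .$$

By Markov's inequality, the closed set $\{U^2\ge(1+H)\log((1+H)/\alpha^2)\}$ has probability at most $\alpha$. The portmanteau theorem completes the proof. ∎

## F. Proofs of Auxiliary Lemmas

### F.1 Proof of Lemma B1

Let $s=t_{i-1}$, and let $\widehat J$ be the realized covariance of $S_j-\beta_{j,s}F$ with $F$ over block $i-1$, divided by $\delta$. Then

$$\widehat\beta_{j,i}-\beta_{j,s}=(\widehat J-n^{-1}\beta_{j,s})(\widehat C^F+n^{-1}\mathrm{Id})^{-1}.$$

By Itô's formula, a product of two returns minus the increment of their covariation is $\mathcal O(n^{-1})$, with conditional mean $\mathcal O(n^{-3/2})$. Hence $\widehat J$ is the sum of

$$\delta^{-1}\int_s^{t_i}(\beta_{j,t}-\beta_{j,s})C_t^Fdt,$$

a martingale term of order $\mathcal O(\delta^{1/2})$, and a term of order $\mathcal O(\delta)$. It follows that $\widehat J=\mathcal O(\delta^{1/2})$ and $E_s\widehat J=\mathcal O(\delta)$.

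In the same way, $\widehat C^F=C_s^F+\mathcal O(\delta^{1/2})$. Thus the event

$$\|\widehat C^F+n^{-1}\mathrm{Id}-C_s^F\|\,\|(C_s^F)^{-1}\|>1/2$$

has probability $O(n^{-p})$ for every $p$. The regularized inverse has norm at most $n$ on this event, so it equals $(C_s^F)^{-1}+\mathcal O(\delta^{1/2})$. For $t$ in block $i$, the error $e_{j,t}=\beta_{j,t}-\widehat\beta_{j,i}$ therefore satisfies

$$e_{j,t}=\mathcal O(\delta^{1/2}),\qquad E_se_{j,t}=\mathcal O(\delta). \tag{F.1}$$

We have $\tilde a_j=a_j+e_ja^F$, $\tilde b_j=b_j+e_jb^F$ and $\widetilde V_j=V_j+e_jC^Fe_j^\top$. Itô's formula gives

$$\tilde\sigma_j=\sigma_j+e_j\Psi_j+\mathcal O(\delta),\qquad \Psi_j=2C^F\sigma^{\beta_j}\in\mathcal I_2 .$$

This proves (i).

Next, $\widetilde C_{jj'}^2\le2C_{jj'}^2+2|e_ja^F|^2|e_{j'}a^F|^2$. The spectral norm is monotone on matrices with nonnegative entries, so

$$\|\widetilde C\circ\widetilde C\|\le2\|C\circ C\|+2\sum_j|e_ja^F|^4=\mathcal O(N/M+N/n).$$

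Since $M\le n$, this proves (ii).

Finally, by (A.1),

$$\operatorname{tr}\big(A_i(\widetilde\Sigma_t-\Sigma_t)\big)=2\sum_je_{j,t}\Psi_{j,s}\big((A_i\sigma_s)_j\big)^\top+\mathcal O(\delta),$$

where $(A_i\sigma_s)_j$ is the $j$-th row. Everything in the sum except $e_{j,t}$ is $\mathcal F_s$-measurable. So (iii) follows from (F.1) and (A.1). ∎

### F.2 Proof of Lemma B2

Write $k=k_\ell$, $D=D_{i,\ell}$ and $s_u=s+u/n$. For $1\le u\le4k$, define

$$\eta_u=y_u-E_{s_{u-1}}y_u,\qquad \Omega_u=E_{s_{u-1}}\eta_u\eta_u^\top,\qquad \mu_u=\int_{s_{u-1}}^{s_u}\tilde\sigma_t\,dW_t .$$

*Step 1: a single return.* The Itô–Taylor expansion gives

$$\sqrt n\,\Delta_u\widetilde Z=z_1+n^{-1/2}z_2+\mathcal O(n^{-1}),\qquad \sqrt n\,\mu_u=m_1+n^{-1/2}m_2+\mathcal O(n^{-1}),$$

where, with all coefficients frozen at $s_{u-1}$,

$$z_1=\sqrt n\,\tilde a\Delta_uW,\quad z_2=\tilde b+n\!\iint\!\sigma^{\tilde a}dW\,dW,\quad m_1=\sqrt n\,\tilde\sigma\Delta_uW,\quad m_2=n\!\iint\!\sigma^{\tilde\sigma}dW\,dW .$$

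Thus $y_u=z_1\circ z_1+2n^{-1/2}z_1\circ z_2+\mathcal O(n^{-1})$. Under a change of sign of the Brownian increments, $z_1$ and $m_1$ are odd, while $z_2$ and $m_2$ are even. Therefore

$$E_{s_{u-1}}y_u=\widetilde V_{s_{u-1}}+\mathcal O(n^{-1}),\qquad \eta_u=\eta_u^0+\mathcal O(n^{-1/2}), \tag{F.2}$$

where $\eta_u^0=z_1\circ z_1-\widetilde V_{s_{u-1}}$. The conditional covariance of $\eta_u^0$ is $2\widetilde C\circ\widetilde C$. By Lemma B1(ii),

$$\|\Omega_u\|=\mathcal O(N/M+N/n)=\mathcal O(N/M). \tag{F.3}$$

Parity and (A.1) also give

$$E_{s_{u-1}}\eta_u^\top D\mu_u=n^{-1}\chi_{s_{u-1}}+\mathcal O(n^{-3/2}),$$

where

$$\chi_{s_{u-1}}=E_{s_{u-1}}\big[(z_1\circ z_1)^\top Dm_2+2(z_1\circ z_2)^\top Dm_1\big].$$

This is a fixed polynomial in the frozen coefficients, all of which belong to $\mathcal I_1$. Changing them one at a time and using (A.1) gives $\chi_{s_{u-1}}=\chi_s+\mathcal O(h^{1/2})$. Hence

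$$E_s\,\eta_u^\top D\mu_u=n^{-1}\chi_s+\mathcal O(h^{1/2}/n). \tag{F.4}$$

*Step 2: the size of the contrasts.* Write $x=\sum_ug_uy_u$ and $x'=\sum_ug_u'y_u$. Put $G_u=\sum_{v>u}g_v$ and $G'_u=\sum_{v>u}g'_v$. Then $|g_u|,|g_u'|\le1/k$ and $G_u,G_u'\in[0,1]$. Also,

$$g_ug_u'=0,\qquad \sum_u(g_uG_u'+G_ug_u')=0,\qquad \sum_uG_uG_u'=\frac1{k^2}\sum_{v=1}^k(2v-1)^2=\frac{4k}{c_k}. \tag{F.5}$$

The middle sum vanishes because its terms equal $G_{u-1}G'_{u-1}-G_uG'_u$, and $G_0=G_{4k}=0$.

By (F.2) and summation by parts,

$$x=\sum_u(g_u\eta_u+G_u\Delta_u\widetilde V)+\mathcal O(n^{-1}).$$

Freezing the drift of $\widetilde V$ at $s$ gives

$$x=X+\bar b+\mathcal O(n^{-1}+h^{3/2}),\qquad X=\sum_u(g_u\eta_u+G_u\mu_u), \tag{F.6}$$

where $\bar b=\mathcal O(h)$ is $\mathcal F_s$-measurable. The same holds for $x'$, with $X'$ defined analogously.

Let $|v|_D^2=v^\top(D^2)^{1/2}v$. Then $|v^\top Dv'|\le|v|_D|v'|_D$ and $|v|_D^2\le2|v|^2/N$. For $\ell<L$, (A.3) and Lemma B1(ii) give

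$$E_{s_{u-1}}|\eta_u^0|_D^2\le2\operatorname{rank}(D)\,\|D\|\,\|\widetilde C\circ\widetilde C\|=\mathcal O(3^\ell/M).$$

By hypercontractivity and (F.2), $|\eta_u|_D=\mathcal O((3^\ell/M)^{1/2})$. For $\ell=L$, simply $|\eta_u|_D=\mathcal O(1)$. In both cases,

$$k^{-1}|\eta_u|_D=\mathcal O(\pi_\ell n^{-1/2}),\qquad |\mu_u|_D=\mathcal O(n^{-1/2}). \tag{F.7}$$

By Burkholder's inequality, $|X|_D$ and $|X'|_D$ are $\mathcal O(h^{1/2})$. With (F.6), this proves $\zeta=\mathcal O(h)$.

*Step 3: the mean.* Since $E_sX=E_sX'=0$, (F.6) gives

$$E_sx^\top Dx'=E_sX^\top DX'+\mathcal O(h^2+h^{1/2}/n).$$

By orthogonality of martingale differences and $g_ug_u'=0$,

$$E_sX^\top DX'=\sum_uG_uG_u'\,E_s\mu_u^\top D\mu_u+\sum_u(g_uG_u'+G_ug_u')\,E_s\eta_u^\top D\mu_u .$$

By (A.2) and (F.5), the first sum is $(h/c_k)\operatorname{tr}(D\widetilde\Sigma_s)+\mathcal O(h^2)$. In the second sum, the weights add to zero and their absolute values add to at most four. So the leading term of (F.4) cancels, leaving $\mathcal O(h^{1/2}/n)$. This proves (B.1).

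*Step 4: the variance.* Replace $x,x'$ by $X,X'$, and then $\mu_u$ by $\mu_u^0=\tilde\sigma_s\Delta_uW$. Each contrast changes by $\mathcal O(h)$. So $x^\top Dx'$ changes by $\mathcal O(h^{3/2})$, which contributes $\mathcal O(h^2\delta)$ to the variance bound. We split the resulting bilinear form into four types of terms. In (b) and (c), the terms with primed and unprimed weights exchanged are treated identically.

(a) *Both factors are $\mu^0$.* These terms form a conditionally Gaussian bilinear form. By (A.3), its conditional variance is at most

$$2h^2\operatorname{tr}(D\widetilde\Sigma_sD\widetilde\Sigma_s)\le8h^2N^{-2}|R_{i,\ell}\widetilde\Sigma_sR_{i,\ell}|^2 .$$

The entries of $\widetilde\Sigma_s-\Sigma_{t_i}$ are $\mathcal O(\delta^{1/2})$, so this is at most $16h^2\Theta_{i,\ell}+\mathcal O(h^2\delta)$.

(b) *The later factor is $\eta$.* These terms form the martingale $\sum_ug_u\eta_u^\top DY_u$, where $Y_u=\sum_{v<u}(g_v'\eta_v+G_v'\mu_v^0)$. As in Step 2, $|DY_u|^2\le\|D\|\,|Y_u|_D^2=\mathcal O(h/N)$. By (F.3), the conditional second moment is

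$$\mathcal O\big(h/(kM)\big)=\mathcal O\big(1/(nM)\big).$$

(c) *The later factor is $\mu^0$ and the earlier is $\eta$.* These terms form the martingale $\sum_uG_u(\mu_u^0)^\top DY_u$, where now $Y_u=\sum_{v<u}g_v'\eta_v$. By (F.3), $\|E_sY_uY_u^\top\|=\mathcal O(N/(kM))$. Also, $\operatorname{tr}(D\widetilde\Sigma_sD)=\mathcal O(1/N)$. The conditional second moment is therefore

$$n^{-1}\sum_uG_u^2\operatorname{tr}\big(D\widetilde\Sigma_sD\,E_sY_uY_u^\top\big)=\mathcal O\big(1/(nM)\big).$$

(d) *Simultaneous $\eta$ and $\mu^0$.* These terms are $(g_uG_u'+G_ug_u')\eta_u^\top D\mu_u^0$. Each is $\mathcal O(\pi_\ell/n)$ by (F.7). Since $\eta_u^0$ is even and $\mu_u^0$ is odd, (F.2) shows that each has $\mathcal F_{s_{u-1}}$-conditional mean $\mathcal O(1/(kn))$. Their sum thus has conditional second moment $\mathcal O(\pi_\ell^2h/n+n^{-2})$.

Adding these bounds and using $M\le n$ and $c_k\le 4$ proves (B.2). ∎

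### F.3 Proof of Lemma B3

We show that each new contrast removes from $N^{-1}\operatorname{tr}(R\Sigma)$ an expected amount proportional to $\Theta_{i,\ell}$. This trace is nonnegative and has a small drift, so the total removed during an epoch is bounded.

Fix $\ell$ and $i$. Write $R=R_{i,\ell}$, and let $R^+$ be the projection obtained after adding $x_i$ to the span. Thus $R-R^+$ is the projection on $Rx_i$. Define

$$\Phi_i=N^{-1}\operatorname{tr}(R\Sigma_{t_i}),\qquad \Phi_i^+=N^{-1}\operatorname{tr}(R^+\Sigma_{t_{i+1}}),\qquad T_i=1+\frac1N\sum_j\big(V_{j,t_i}^2+\Sigma_{jj,t_i}\big).$$

Let $\bar x=x_i/\sqrt{N\delta}$ and $f(v)=v/\sqrt{1+|v|^2}$. The map $f$ is 1-Lipschitz and bounded by one. Since $|R\bar x|^2\le1+|\bar x|^2$,

$$\operatorname{tr}\big((R-R^+)\Sigma_{t_{i+1}}\big)\ge|\sigma_{t_{i+1}}^\top Rf(\bar x)|^2 .$$

Applying (A.2) with $D=R/N$, we obtain

$$E\Phi_i-E\Phi_i^+\ge N^{-1}E|\sigma_{t_{i+1}}^\top Rf(\bar x)|^2-K\delta. \tag{F.8}$$

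Now freeze the coefficients at $t_i$. With the level-$L$ weights, put

$$\bar x^0=(N\delta)^{-1/2}\sum_u\big(g_u\eta_u^*+G_u\sigma_{t_i}\Delta_uW\big),\qquad \eta_u^*=n(a_{t_i}\Delta_uW)\circ(a_{t_i}\Delta_uW)-V_{t_i}.$$

By Lemma B1(i) and (F.2), $\eta_u-\eta_u^*$ and $\sqrt n(\mu_u-\sigma_{t_i}\Delta_uW)$ are martingale differences of order $\mathcal O(\delta^{1/2})$. Since $k_L\asymp1/\delta$, (F.6) gives $|\bar x-\bar x^0|=\mathcal O(\delta^{1/2})$. Also, $N^{-1/2}|\sigma_{t_{i+1}}-\sigma_{t_i}|=\mathcal O(\delta^{1/2})$. Set

$$Y=N^{-1}|\sigma_{t_i}^\top R\bar x^0|^2,\qquad H=1+|\bar x^0|^2 .$$

Then (F.8) implies

$$E\Phi_i-E\Phi_i^+\ge\tfrac12E(Y/H)-K\delta. \tag{F.9}$$

Given $\mathcal F_{t_i}$, the odd and even parts of $\bar x^0$ are uncorrelated. Its conditional covariance is therefore

$$\frac1{N\delta}\Big[\frac4{k_L}\,C_{t_i}\circ C_{t_i}+\frac1n\sum_uG_u^2\;\Sigma_{t_i}\Big].$$

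Here $k_L\delta\ge1$. Since $G'$ is a shift of $G$, (F.5) gives $\sum_uG_u^2\ge\sum_uG_uG_u'\ge k_L$. Hence $n^{-1}\sum_uG_u^2\in[\delta/4,\delta]$, and consequently

$$E_{t_i}Y\ge\Theta_{i,\ell}/4,\qquad E_{t_i}H\le4T_i .$$

Conditionally, $Y$ and $H$ are nonnegative polynomials of degree at most four in Gaussian variables. By the Cauchy–Schwarz inequality and hypercontractivity,

$$(E_{t_i}Y)^2\le E_{t_i}(Y/H)\,E_{t_i}(YH)\le K\,E_{t_i}(Y/H)\;E_{t_i}Y\;E_{t_i}H .$$

So $E_{t_i}(Y/H)\ge c\,\Theta_{i,\ell}/T_i$, and (F.9) becomes

$$c\,E(\Theta_{i,\ell}/T_i)\le E\Phi_i-E\Phi_i^++K\delta .$$

Within an epoch, $\Phi_i^+=\Phi_{i+1}$. Moreover, $\Phi_i^+\ge0$ and $E\Phi_i\le K$. There are at most $3^{-\ell}I+1$ epochs, and $I\delta\le1$. Telescoping gives

$$\delta\sum_iE(\Theta_{i,\ell}/T_i)\le K(3^{-\ell}+\delta).$$

Finally, $E\max_iT_i\le K$ by Doob's inequality, applied stock by stock. The Cauchy–Schwarz inequality yields

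$$E\Big(\delta\sum_i\Theta_{i,\ell}\Big)^{1/2}\le\big(E\max_iT_i\big)^{1/2}\Big(\delta\sum_iE(\Theta_{i,\ell}/T_i)\Big)^{1/2}\le K(3^{-\ell}+\delta)^{1/2}.\qquad ∎$$

### F.4 Proof of Lemma B4

Let $J=\lceil\sqrt{nd}\rceil$, and define

$$U^{lo}=E(U\mid U_{1/J},\dots,U_{J/J}),\qquad U^{hi}=U-U^{lo}.$$

These two processes are independent, $U_1^{hi}=0$, and $E(U_t^{hi})^2\le1/J$. Let $P'$ be the law obtained by replacing $\tau U$ with $(1+\gamma)U^{lo}+U^{hi}$.

The laws $P_1$ and $P'$ are images, under the same Markov kernel, of two centered Gaussian vectors of dimension at most $J$ that differ by the scale factor $1+\gamma$. Their Kullback–Leibler divergence is thus at most $KJ\gamma^2$.

To compare $P'$ with $P_{1+\gamma}$, condition on $B$ and $U'$. The terminal values agree. The variances of the returns lie in $[1/(2n),4/n]$ and differ by at most $K\gamma\int_{(u-1)/n}^{u/n}|U_t^{hi}|dt$. By convexity, the divergence is at most

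$$Kd\gamma^2\sum_uE\Big(n\int_{(u-1)/n}^{u/n}|U_t^{hi}|dt\Big)^2\le Knd\gamma^2/J .$$

Both divergences are at most $K\gamma^2\sqrt{nd}$. Pinsker's inequality and the triangle inequality complete the proof. ∎
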